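\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\PP{\mathbf{P}}\def\EE{\mathbf{E}}
\def\MM{\mathcal{M}}\def\LL{\mathcal{L}}\def\UU{\mathcal{U}}\def\NN{\mathcal{N}}
\def\neff{\mathfrak{n}}\def\eps{\varepsilon}\def\bs{\mathbf{s}}
\def\sB{\mathsf{B}}\def\sD{\mathsf{D}}\def\sM{\mathsf{M}}\def\sR{\mathsf{R}}
\def\sS{\mathsf{S}}\def\sT{\mathsf{T}}\def\sP{\mathsf{P}}\def\sQ{\mathsf{Q}}
\def\sX{\mathsf{X}}\def\sY{\mathsf{Y}}\def\sm{\mathsf{m}}\def\sr{\mathsf{r}}

\begin{document}

\title{Estimation from low-frequency observations of a random walk in a
random environment: the sharp threshold}
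\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transient random walk in an i.i.d.\ uniformly elliptic environment on $\Z$
is observed only at the times $\Delta,2\Delta,\dots,N\Delta$, where the mesh
$\Delta$ may grow arbitrarily fast with $N$. We determine exactly when the law
of the environment admits a uniformly consistent estimator. In terms of the
Kesten--Kozlov--Spitzer exponent $\kappa$, the necessary and sufficient
condition is $N\gg1$ if $\kappa<1$, $N\gg\log\Delta$ if $\kappa=1$, and
$N\gg\Delta^{\kappa-1}$ if $\kappa>1$. In particular, for $\kappa<1$ a fixed
number of observations gives a prescribed accuracy, however far apart they are.
Above the threshold, a single estimator based on the histogram of the positions
is consistent. Below it, we find well separated laws whose observations are
asymptotically indistinguishable.
\end{abstract}

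{\it Key words}: Low-frequency data, Minimax lower bound, Nonparametric
estimation, Random walk in random environment, Sub-ballistic random walk.
{\it MSC 2020}: Primary 62M05, 60K37; secondary 62G05.

\bigskip

Let $\omega=(\omega_x)_{x\in\Z}$ be independent random variables with an
unknown common law $\nu$ on $(0,1)$. Given $\omega$, the walk $(X_t)_{t\ge0}$
starts from $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to
$x-1$ otherwise. We write $\P^\nu$ for the law of $\omega$, $P_\omega$ for the
\emph{quenched} law of the walk and $\PP^\nu$ for the \emph{annealed} law. The
expectations are $\E^\nu$, $E_\omega$ and $\EE^\nu$, and $\nu$ is often
omitted. Put $\rho_x=(1-\omega_x)/\omega_x$ and let $T_x$ be the hitting time
of $x$.

If $\E\log\rho_0<0$, the walk is transient to the right \citep{Sol}. Its
behaviour is then governed by the root $\kappa>0$ of $\E\rho_0^\kappa=1$
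\citep{KKS}. The distance covered in time $t$ is of order $R(t)$, where
\begin{itemize}
\item[(a1)] (Sub-ballistic) $R(t)=t^\kappa$ if $\kappa<1$, and
$R(t)=t/\log(1+t)$ if $\kappa=1$;
\item[(a2)] (Ballistic) $R(t)=t$ if $\kappa>1$.
\end{itemize}

\cite{AdEn} showed that one trajectory determines $\nu$. Maximum likelihood
estimation in parametric models was studied by \cite{Comets} and \cite{FLM} in
the ballistic case, by \cite{FGL} in the sub-ballistic case and by \cite{CFLL}
in the recurrent case. Nonparametric estimators are due to \cite{DL} and
\cite{HLM}. All these procedures use the individual steps of the walk, so they
cannot be applied when positions are recorded much more slowly than the walk
jumps.

\cite{FGL} found that the Fisher information of the support parameter in the
sub-ballistic Temkin model is infinite, and they attributed this to the long
stays of the walk in deep traps. This suggests that traps may reveal $\nu$
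even when almost all of the path is missing. We therefore suppose that the data
are
\begin{equation}\label{eq:data}
X_\Delta,\ X_{2\Delta},\ \dots,\ X_{N\Delta},
\end{equation}
with no restriction on the integer $\Delta$. We prove that uniformly consistent
estimation of $\nu$ is possible if and only if
\begin{equation}\label{eq:neff}
\neff=\frac{R(N\Delta)}{\Delta^\kappa}=
\begin{cases}
N^\kappa&\text{if }\kappa<1,\\
N/\log(1+N\Delta)&\text{if }\kappa=1,\\
N\Delta^{1-\kappa}&\text{if }\kappa>1,
\end{cases}
\end{equation}
tends to infinity. The quantity $\neff$ is the order of the number of traps
that hold the walk for longer than $\Delta$. Thus these traps suffice to
identify $\nu$, and nothing else in the data can replace them.

To our knowledge, the observation scheme \eqref{eq:data} has not been studied
for this model. For diffusions, low-frequency inference with a fixed mesh is
treated by \cite{GHR}. A diverging mesh is considered by \cite{DH} and
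\cite{Duval} for compound Poisson processes. In the latter work,
indistinguishable jump laws are obtained by matching finitely many moments. Our
lower bound also matches finitely many quantities. The difficulty is to show
that finitely many are enough, since the increments of \eqref{eq:data} are
dependent and are affected by heavy-tailed delays on all scales up to $\Delta$.
The transfer matrices that describe these delays are those of \cite{DeHi}. The
role played by the complex roots of $\E\rho_0^z=1$ between two boundary regimes
is their idea; see \cite{GGG} for a rigorous treatment at leading order. We need
arbitrary polynomial precision, with two spectral parameters. We obtain it in
the form of a rank bound, without computing an expansion, and we conclude with
a length--volume inequality of \cite{Kin}.

Section~\ref{sect:est} defines the estimator and recalls the branching and
regeneration structures of the walk. Section~\ref{sect:res} states the results
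and gives two examples. The proofs are in Section~\ref{sect:proofs}.

\section{An estimator based on occupation counts}\label{sect:est}

Fix $\kappa>0$ and $a_0\in(0,1/2)$. The following assumption is in force
throughout.

\begin{assu}\label{assu:class}
The law $\nu$ belongs to the set $\MM$ of laws such that
\begin{itemize}
\item[i)] $\nu([a_0,1-a_0])=1$,
\item[ii)] $\E^\nu\log\rho_0\le-a_0$,
\item[iii)] $\E^\nu\rho_0^\kappa=1$.
\end{itemize}
\end{assu}

Atoms and arithmetic laws are allowed. The set $\MM$ is compact for the
Wasserstein distance $d_W$ of order one. Unless otherwise stated, $c$ and $C$
are positive constants depending only on $\kappa$ and $a_0$, and $\asymp$ means
equality up to such constants.

Let $\xi(x)=\#\{0\le k\le N:X_{k\Delta}=x\}$. If the walk spends much more than
$\Delta$ steps near an even site $x$, the counts at nearby even sites are almost
proportional to the reversible measure. For $j=2,4$, the ratio
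$\xi(x-j)/\xi(x)$ is then close to
\begin{equation}\label{eq:lambda}
\lambda_j(x)=(1-\omega_x)\,\rho_{x-1}\cdots\rho_{x-j+1}\,\omega_{x-j}^{-1}
\in[a_0^4,a_0^{-4}].
\end{equation}
Selecting such sites biases the environment on $[x,\infty)$ only, and this bias
cancels in the quotient of the moments of $\lambda_4$ and $\lambda_2$. Local
times were used to recover the potential by \cite{And}, and heavily visited
sites were selected by \cite{DL}.

Put $\varphi(y)=\min(1,(y-1)^+)$. For integers $M\ge1$ and $p\ge0$, let
\[
\Gamma_{j,p}(M)=\sum_{x\ge4,\ x\text{ even}}\varphi\Big(\frac{\xi(x)}M\Big)
\Big(\frac{\xi(x-j)}{\xi(x)}\wedge a_0^{-4}\Big)^p ,
\]
where sites with $\xi(x)=0$ contribute zero.

\begin{defi}
Let $\widehat M$ be the largest power of two such that $\Gamma_{2,0}(M)\ge M$,
and let
\[
\widehat\mu_p=\big(\Gamma_{4,p}(\widehat M)/\Gamma_{2,p}(\widehat M)\big)^{1/2},
\]
with $\widehat\mu_p=0$ if this is undefined. The estimator $\widehat\nu$ is any
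minimizer, among laws $\nu'$ on $[a_0,1-a_0]$, of
$\sum_{p\ge1}2^{-p}\min\big(1,|\widehat\mu_p-\E^{\nu'}\rho_0^p|\big)$.
\end{defi}

This estimator does not use $\kappa$, $\Delta$, or the order of the
observations.

We recall two classical structures. Let $L_x$ be the total number of steps from
$x$ to $x-1$. Read from right to left, $(L_x)_{x\ge0}$ is a stationary copy of
the branching process with immigration $(Z_k)$ whose kernel and invariant law
are
\[
Q(u,v)=\binom{u+v}{v}\E\big[\omega_0^{u+1}(1-\omega_0)^v\big],\qquad
\pi(u)=\E\big[S(1-S)^u\big],
\]
where $S^{-1}=1+\rho_1+\rho_1\rho_2+\cdots$. This follows by letting
$n\to\infty$ in the description of the walk stopped at $T_n$ given by
\cite{KKS} and \cite{Comets}.

The \emph{regeneration times} $\tau_1<\tau_2<\cdots$ are the times $T_x$ with
$x\ge1$ and $L_x=0$. The pieces of path between them, translated to start from
$0$, are called \emph{blocks}. Under $\PP$, the blocks are independent of each
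other and of $(X_t)_{t\le\tau_1}$. Each has the law of $(X_t)_{t\le\tau_1}$
given $\{T_{-1}=\infty\}$, an event of probability $\pi(0)$ \citep{SZ}. We write
$\chi$ for the length of a block and $\sigma$ for its duration. The values of
$L$ along a block form an excursion of $Z$ from $0$, of length $\chi$, and
$\sigma=\chi+2\sum_{k<\chi}Z_k$.

\section{Consistency and impossibility results}\label{sect:res}

The necessity of our condition requires that $\MM$ is not degenerate.

\begin{assu}\label{assu:rich}
There is $\nu_0\in\MM$ under which $\log\rho_0$ has mean less than $-a_0$ and a
density $g_0$ that is Lipschitz on $\R$.
\end{assu}

For every $\kappa$, this holds when $a_0$ is small enough. Indeed, it suffices
to translate a compactly supported Lipschitz density so that
$\int e^{\kappa u}g_0(u)\,du=1$.

\begin{theo}[Sharp threshold]\label{theo:main}
Under Assumptions~\ref{assu:class} and~\ref{assu:rich}, let $N\to\infty$ and
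let $\Delta=\Delta_N$ be any sequence of positive integers. Then
\[
\inf_{\widetilde\nu}\ \sup_{\nu\in\MM}\ \EE^\nu d_W(\widetilde\nu,\nu)
\longrightarrow0\qquad\Longleftrightarrow\qquad\neff\longrightarrow\infty,
\]
where the infimum is over all estimators based on \eqref{eq:data}.
\end{theo}

The two implications follow from Theorems~\ref{theo:upper}
and~\ref{theo:lower} below.

\subsection{Consistency result}

We write $Y=O_P(b)$ if $Y/b$ is asymptotically tight, uniformly in $\nu\in\MM$,
$N$ and $\Delta$. We write $Y\asymp_Pb$ if the same also holds for $b/Y$.

\begin{theo}[Consistency]\label{theo:upper}
Under Assumption~\ref{assu:class}, there is $c>0$ such that, for every $p\ge1$,
\[
\widehat\mu_p-\E^\nu\rho_0^p=O_P(\neff^{-c})\qquad\text{as }\neff\to\infty .
\]
Consequently $\sup_{\nu\in\MM}\EE^\nu d_W(\widehat\nu,\nu)\to0$ as
$\neff\to\infty$.
\end{theo}

We use the following estimates. They go back to \cite{Kesten} and \cite{KKS}.
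We give a short proof because we need them uniformly on $\MM$.

\begin{prop}\label{prop:tails}
Let $\NN_t$ be the number of sites $x$ of a block such that $L_x\ge t$. For
$\nu\in\MM$, $t\ge1$ and $x\ge1$, the following hold.
\begin{itemize}
\item[i)] $\P(S^{-1}\ge t)\asymp t^{-\kappa}$.
\item[ii)] $\PP(\chi\ge t)\le Ce^{-ct}$, $\PP(\sigma\ge t)\asymp t^{-\kappa}$,
$\PP(\NN_t>0)\ge ct^{-\kappa}$ and $\EE\NN_t^2\le Ct^{-\kappa}$.
\item[iii)] $\PP(T_{-x}<\infty)\le Ce^{-cx}$, and $\tau_1$ is tight uniformly
on $\MM$.
\item[iv)] As $t\to\infty$, the number of regeneration times in $[0,t]$ is
$\asymp_PR(t)$. If $\kappa\ge1$, it is at most $CR(t)$ with probability tending
to one, uniformly on $\MM$.
\end{itemize}
\end{prop}

\subsection{Impossibility result}

An \emph{admissible family} of dimension $d$ is a family
$(\nu_\theta)_{\theta\in[0,1]^d}$ in $\MM$ under which $\log\rho_0$ has density
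$g_0+\sum_{i=1}^d\theta_ig_i$. We require that $g_1,\dots,g_d$ are linearly
independent, that $\sum_{i\ge1}|g_i|\le g_0/2$, and that their Lipschitz
constants sum to at most $1$. Such families exist for every $d$: take small
functions, supported where $g_0$ is bounded below, and orthogonal to $1$ and to
$e^{\kappa u}$. Let $\PP^\theta_{N,\Delta}$ be the law of \eqref{eq:data} under
$\nu_\theta$.

\begin{theo}[Impossibility]\label{theo:lower}
Let $\kappa\ge1$ and let Assumption~\ref{assu:rich} hold. There are an
admissible family and $\delta_0>0$ with the following property. For each large
$\Delta$ there are $\theta,\theta'$ such that
$d_W(\nu_\theta,\nu_{\theta'})\ge\delta_0$ and
\[
d_{\mathrm{TV}}\big(\PP^\theta_{N,\Delta},\PP^{\theta'}_{N,\Delta}\big)
\le1-e^{-C\neff}+o(1)
\]
as $\Delta\to\infty$ with $\neff$ bounded.
\end{theo}

If $N\to\infty$ and $\neff$ is bounded along a subsequence, then $\kappa\ge1$
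and $\Delta\to\infty$ along it. Le Cam's two-point bound shows that the minimax
risk is then at least $\frac12\delta_0e^{-C\neff}-o(1)$. This gives the
necessity in Theorem~\ref{theo:main}. The statement is a minimax one, since
$\theta$ and $\theta'$ depend on $\Delta$.

The proof rests on three generating functions of
$\bs=(\zeta_1,s_1,\zeta_2,s_2)$:
\begin{align*}
U_1&=\sum_{n\ge0}\zeta_1^n\,\EE\big[s_1^{T_n};\,T_n<T_{-1}\big],\\
U_2&=\sum_{n\ge0}\EE\Big[\sum_{0\le t<T_n}\zeta_1^{X_t}s_1^t\,
\zeta_2^{n-X_t}s_2^{T_n-t};\,T_n<T_{-1}\Big],\\
U_3&=\sum_{x,n\ge0}\zeta_2^x\zeta_1^n\,\EE\big[s_1^{T_n};\,T_n<T_{-x-1}\big].
\end{align*}
Put $\eta=\Delta^{-1/11}$. Let $\Xi$ be the set of $\bs\in\mathbb C^4$ whose
coordinates have modulus $1-1/\Delta$ and lie within $\eta$ of $1$. Given an
admissible family, define
\[
\UU:[0,1]^d\to C(\Xi)^3,\qquad\UU(\theta)=(U_1,U_2,U_3)\text{ under }\nu_\theta .
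\]
Both spaces carry the supremum norm, and ranks are taken over $\R$. The next
proposition is the main step of the paper.

\begin{prop}\label{prop:rank}
For every $A>0$ there is an integer $d_A$, not depending on
$d,g_1,\dots,g_d$, such that for large $\Delta$ the differential of $\UU$ at
every point is within $\Delta^{-A}$ of a linear map of rank at most $d_A$.
Moreover, the first two differentials of $\UU$ are bounded by $\Delta^C$, with
$C$ an absolute constant.
\end{prop}

\begin{prop}\label{prop:match}
For every $A>0$ there is $d$ such that, for any admissible family of dimension
$d$ and all large $\Delta$, two points $\theta,\theta'$ on opposite faces of
$[0,1]^d$ satisfy $\|\UU(\theta)-\UU(\theta')\|\le\Delta^{-A}$.
\end{prop}

\subsection{Examples}

\begin{exam}[Temkin model]
Let $\nu=p\delta_a+(1-p)\delta_{1-a}$, where $p<1/2$ is known and $a\in(0,p)$
is unknown, as in \cite{FGL}.
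\end{exam}

Here $\kappa=\log\frac{1-p}p/\log\frac{1-a}a<1$, and $\E\rho_0$ is a smooth
function of $a$ with nonzero derivative. Inverting it at $\widehat\mu_1$
estimates $a$ with an error $O_P(N^{-c})$, uniformly over all meshes. We do not
claim that the exponent $c$ is optimal.

\begin{exam}
The walk runs for a time $T$, and $N\sim T^\gamma$ equally spaced positions are
recorded, with $0<\gamma\le1$.
\end{exam}

If $\kappa\le1$, the law $\nu$ can be estimated for every $\gamma$. If
$\kappa>1$, it can be estimated uniformly on $\MM$ exactly when
$\gamma>1-1/\kappa$. Particular functionals of $\nu$, such as the speed, remain
estimable below this threshold.

\section{Proofs}\label{sect:proofs}

\subsection{Proof of Proposition~\ref{prop:tails}}

Consider a sum $Y$ of nonnegative random terms, of which $J(t)$ lie in
$[t,2t)$. We claim that
\begin{equation}\label{eq:dyadic}
\EE J(t)^p\le C_pt^{-\kappa}\ \text{ for all }t>0,\ p\ge1
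\quad\Longrightarrow\quad\PP(Y\ge t)\le Ct^{-\kappa}.
\end{equation}
Indeed, a term at least equal to $t$ occurs with probability at most
$Ct^{-\kappa}$. For $p=\kappa+1$, the sum of the other terms has $L^p$ norm at
most $\sum_{i\ge0}2^{-i}t\|J(2^{-i-1}t)\|_p\le Ct^{1-\kappa/p}$. Markov's
inequality proves the claim.

Let $V_j=\log(\rho_1\cdots\rho_j)$. The martingale $e^{\kappa V_j}$ tends to
zero and $V$ has bounded increments. Optional stopping gives
$\P(\sup_je^{V_j}\ge t)\asymp t^{-\kappa}$. After a first visit of $e^{V_j}$ to
$[t,2t)$, the number of further visits has an exponential tail, by Hoeffding's
inequality. So \eqref{eq:dyadic} applies to $S^{-1}=\sum_je^{V_j}$, and i)
follows.

Put $a=\min(1,\kappa)/2$. By convexity and compactness,
$\E\rho_0^a\le1-c$ on $\MM$. Jensen's inequality gives
$\EE[Z_1^a\mid Z_0=z]\le(z+1)^a\E\rho_0^a$, and $Q(z,0)\ge a_0^{z+1}$. Use the
first bound for large $z$ and both for bounded $z$. For a large constant $C_0$,
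the function $\psi(z)=(z^a+C_0)\mathbf 1_{z\ge1}$ then satisfies
$Q\psi\le(1-c)\psi$ on $\{z\ge1\}$. This gives the tail of $\chi$. It also shows
that a chain started in $[t,2t)$ is in this interval $j$ steps later, without
having visited $0$, with probability at most $2(1-c)^j$.

By the cycle formula and i), $\EE\NN_t=\EE\chi\cdot\pi([t,\infty))\asymp
t^{-\kappa}$. Together with the last bound, this shows that the terms of
$\sum_{k<\chi}Z_k$ satisfy the hypothesis of \eqref{eq:dyadic}. The upper bound
on the tail of $\sigma$ follows. Minkowski's inequality gives
$\EE\NN_t^2\le Ct^{-\kappa}$. Finally,
$\PP(\sigma\ge t)\ge\PP(\NN_t>0)\ge(\EE\NN_t)^2/\EE\NN_t^2$. This proves ii).

The ruin formula gives
$P_\omega(T_{-x}<\infty)\le\min(1,\rho_{-x+1}\cdots\rho_0S^{-1})$, whose mean is
at most $(\E\rho_0^a)^x\E S^{-a}$. The position $X_{\tau_1}$ is tight by ii) and
the stationarity of $L$. The number of visits to any site is stochastically at
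most $L_0+L_1+1$, which is tight. This proves iii).

By ii), $k$ blocks last longer than $t$ with probability at most
$k\EE[\sigma\wedge t]/t\le Ck/R(t)$. In the other direction, if $\kappa<1$, one
of them lasts longer than $t$ with probability at least $1-e^{-ck/R(t)}$. If
$\kappa>1$, they last at least $k$. If $\kappa=1$, their durations truncated at
$\sqrt k$ have a sum with mean at least $ck\log k$ and variance at most
$Ck^{3/2}$. This proves iv). \qed

\subsection{Proof of Theorem~\ref{theo:upper}}

Constants $C$ may depend on $p$ in this proof. Put $h=\Delta/2$ if $\Delta$ is
even and $h=\Delta$ if it is odd. Even sites are observed exactly at the
multiples of $2h$. Let $\bar\xi(x)$ be the count $\xi(x)$ with $N=\infty$, and
let $\ell(x)$ be the total number of visits to $x$. For $x\ge0$, the variable
$\ell(x)$ is geometric under $P_\omega$, with mean
\[
G_x=\omega_x^{-1}(1+\rho_{x+1}+\rho_{x+1}\rho_{x+2}+\cdots).
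\]
Thus $G_{x+1}\asymp G_x$ and $\P(G_x\ge t)\le Ct^{-\kappa}$ for all $t>0$.

\paragraph{Counts and local times.}
Fix an even $x\ge0$. Let $r_i$ be the quenched probability of going from $x$ to
$x$ in $2i$ steps. By reversibility and the spectral theorem, $r_i$ is
nonincreasing, and $\sum_ir_i=G_x$. Put
$\alpha_i=\mathbf 1\{T_x+2i\in2h\Z\}-1/h$. Sums of consecutive $\alpha_i$ lie in
$[-1,1]$, so Abel summation gives $|\sum_{l\ge1}\alpha_{i+l}r_l|\le1$. By the
Markov property,
\begin{align*}
E_\omega\big[(\bar\xi(x)-\ell(x)/h)^2\mid T_x\big]
&=\sum_i\alpha_i^2r_i+2\sum_i\alpha_ir_i\sum_{l\ge1}\alpha_{i+l}r_l\\
&\le3\sum_i|\alpha_i|r_i\le3(1+2G_x/h).
\end{align*}
(Spectral bounds of this kind for Riemann sums appear in \cite{AC}.)

For $y\ge0$, the numbers of right and left steps from $y$ differ from
$\omega_y\ell(y)$ and $(1-\omega_y)\ell(y)$ by martingale limits of variance at
most $G_y$. The number of right steps from $y$ is $L_{y+1}+1$. Hence
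$E_\omega|\omega_y\ell(y)-(1-\omega_{y+1})\ell(y+1)|\le C\sqrt{G_y}$. With
$\lambda_0=1$, we deduce for even $x\ge4$ and $j\in\{0,2,4\}$ that
\begin{equation}\label{eq:counts}
E_\omega\big|\bar\xi(x-j)-\lambda_j(x)\ell(x)/h\big|\le C(1+G_x/h)^{1/2}.
\end{equation}
Starting from an observed visit to $x$, the number of observed visits is
geometric with mean $\sum_kr_{kh}\le1+G_x/h$. Put $y=G_x/(Mh)$. For
$M\ge2\kappa+1$ we get
\begin{equation}\label{eq:false}
P_\omega\big(\bar\xi(x)>M\text{ or }\ell(x)>Mh\big)
\le(1+h/G_x)^{-M}+e^{-1/y}\le Cy^{2\kappa}.
\end{equation}

Let $Y_x=\varphi(\ell(x)/(Mh))$. Let $e_x$ be the absolute difference between
$Y_x\lambda_j(x)^p$ and the term of index $x$ in $\Gamma_{j,p}(M)$ computed from
$\bar\xi$. As a function of the two counts, this term is bounded and
$C/M$-Lipschitz, and it vanishes when $\bar\xi(x)\le M$. By \eqref{eq:counts}
and \eqref{eq:false},
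\[
E_\omega e_x\le C\min\big(y^{2\kappa},\,M^{-1/2}(1+y)^{1/2},\,1\big).
\]
This is at most $Cy^{3\kappa/2}M^{-1/8}$ for $y\le1$, and at most
$C(y/M)^{\min(1,\kappa)/2}$ for $y\ge1$. Since
$\P(y\ge t)\le C(Mht)^{-\kappa}$, summing over dyadic ranges of $y$ gives
\begin{equation}\label{eq:error}
\EE e_x\le C(Mh)^{-\kappa}M^{-c}.
\end{equation}

\paragraph{A deterministic threshold.}
Put $n=R(N\Delta)$ and $b=n(Mh)^{-\kappa}\asymp\neff M^{-\kappa}$, and let $M$
and $b$ tend to infinity. Let $x^*$ be the position at the last regeneration
time in $[0,N\Delta]$. By Proposition~\ref{prop:tails}, the number of blocks
begun by time $N\Delta$ is $\asymp_Pn$, and they end at a position $O_P(n)$.
Sums below are over even $x\ge4$.

Recall that $\ell(x)=L_x+L_{x+1}+1$. The sum of $Y_x$ over a block is therefore
at most $2\NN_{Mh/2}$. It is at least $1$ if $\NN_{2Mh}>0$ and the block lies in
$[4,\infty)$. Proposition~\ref{prop:tails} and the independence of the blocks
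give
\begin{equation}\label{eq:sumY}
\sum_{x<x^*}Y_x\asymp_Pb .
\end{equation}
The second moment bound shows that the largest of $O_P(n)$ block sums is
$O_P(\sqrt b)$. For $x<x^*$ we have $\xi(x)=\bar\xi(x)$. All other observed
sites lie in one block, where $\xi\le\bar\xi$. Using \eqref{eq:error} for the
exponents $p$ and $0$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma_{j,p}(M)=\sum_{x<x^*}Y_x\lambda_j(x)^p+O_P\big(bM^{-c}+\sqrt b\big).
\end{equation}

Let $\mathcal F_x$ be generated by $(\omega_y,\ell(y))_{y\ge x}$. Every
excursion to the left of $x$ returns to $x$, so $(\omega_y)_{y<x}$ is
independent of $\mathcal F_x$. Put $\mu_p=\E\rho_0^p$. By \eqref{eq:lambda}, the
variable $Y_x(\lambda_4(x)^p-\mu_p^2\lambda_2(x)^p)$ is centred given
$\mathcal F_x$. It is $\mathcal F_{x-4}$-measurable and has variance at most
$C(Mh)^{-\kappa}$. Along each residue class modulo $4$, read from right to left,
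these variables are martingale differences. By Doob's inequality, their sum over
$x<x^*$ is $O_P(\sqrt b)$. With \eqref{eq:sumY}, \eqref{eq:Gamma} and
$\lambda_2\ge a_0^4$, this yields
\begin{equation}\label{eq:ratio}
\Gamma_{2,0}(M)\asymp_P\neff M^{-\kappa},\qquad
\frac{\Gamma_{4,p}(M)}{\Gamma_{2,p}(M)}=\mu_p^2+O_P\big(M^{-c}+b^{-1/2}\big).
\end{equation}

\paragraph{Conclusion.}
The function $\Gamma_{2,0}$ is nonincreasing, so the first part of
\eqref{eq:ratio} gives $\widehat M\asymp_P\neff^{1/(1+\kappa)}$. Outside an
event of arbitrarily small probability, $\widehat M$ therefore takes one of
boundedly many deterministic values. The second part of \eqref{eq:ratio} applies
to each of them, which proves the first assertion. The second follows because
the moments of $\rho_0$ are continuous and separate points on the compact set of
laws on $[a_0,1-a_0]$. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}

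In this proof, $u,u_1,u_2,\dots$ are independent copies of $\log\rho_0$. All
estimates are uniform over the laws in $\MM$ for which the density of $u$ has
Lipschitz constant at most $\mathrm{Lip}(g_0)+1$. Constants $C$ \emph{in
exponents} are absolute. Multiplicative constants may depend on fixed orders of
differentiation. Recall that $\Delta=\eta^{-11}$.

\paragraph{Transfer matrices.}
For $s\in\{s_1,s_2\}$ put $\eps=1-s^2$, so that $\Re\eps>0$ and
$\Delta^{-1}\le|\eps|\le2\eta$. With $u_x=\log\rho_x$, let
\[
B=\begin{pmatrix}1&\eps\\1&1\end{pmatrix},\quad
D(v)=\begin{pmatrix}1&0\\0&e^v\end{pmatrix},\quad
z_s[x,y]=\big(BD(u_x)B\cdots D(u_y)B\big)_{21}.
\]
In particular $z_s[x,x-1]=1$. We have
$z_s[x,y]=(1+\rho_y)z_s[x,y-1]-s^2\rho_yz_s[x,y-2]$, with $z_s[x,x-2]=0$. Hence
$\omega_x\cdots\omega_yz_s[x,y]=\det(I-sP)$, where $P$ is the transition matrix
restricted to $[x,y]$. For the walk stopped when it leaves $[1,n]$, with the
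starting point as a superscript, Cramer's rule gives
\begin{equation}\label{eq:cramer}
\begin{split}
E^x_\omega\big[s^{T_{n+1}};T_{n+1}<T_0\big]
&=s^{n+1-x}\frac{z_s[1,x-1]}{z_s[1,n]},\\
\sum_ts^tP^1_\omega(X_t=x)&=s^{x-1}\frac{(1+\rho_x)z_s[x+1,n]}{z_s[1,n]}.
\end{split}
\end{equation}
Bounding the left-hand sides shows that, for $0\le x\le n$,
\begin{equation}\label{eq:zbounds}
1\le|z_s[1,x]|\le|z_s[1,n]|,\qquad|z_s[x+1,n]|\le\Delta|z_s[1,n]|.
\end{equation}

We encode each $U_i$ by $q\times q$ matrices
\[
\sB=\begin{pmatrix}B'/\gamma'&\eta\Pi\\0&B''/\gamma''\end{pmatrix},\qquad
\sT_n=\sB\sD(u_1)\sB\cdots\sD(u_n)\sB .
\]
Write $e_{ij}$ for the elementary $2\times2$ matrices.
\begin{itemize}
\item For $U_2$, take $q=4$ and $\sD(v)=\mathrm{diag}(1,e^v,1,e^v)$. Let
$B',B''$ be the matrix $B$ at $s_2,s_1$ respectively. Put
$\gamma'=\zeta_2s_2$, $\gamma''=\zeta_1s_1$ and
$\Pi=(\gamma'\gamma'')^{-1}B'e_{12}+(\gamma'')^{-2}e_{12}B''$.
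\item For $U_1$ and $U_3$, take $q=3$ and $\sD(v)=\mathrm{diag}(1,e^v,1)$. Let
$B'$ be the matrix $B$ at $s_1$ and let $B''=1$. Put $\gamma'=\zeta_1s_1$,
$\gamma''=\zeta_2$ and $\Pi=(\gamma'\gamma'')^{-1}(1,1)^\intercal$.
\end{itemize}
Let $\Phi(\sT)=1/\sT_{21}$ for $U_1$, and
$\Phi(\sT)=\sT_{23}/(\sT_{21}\sT_{q3})$ for $U_2$ and $U_3$. Expanding the
upper right block, we find that $\Phi(\sT_n)/\eta$ equals
\[
\sum_{x=1}^n(\gamma'')^{x-1}(\gamma')^{n+1-x}
\frac{z_{s_2}[1,x-1](1+\rho_x)z_{s_1}[x+1,n]}{z_{s_2}[1,n]\,z_{s_1}[1,n]}
\]
for $U_2$, and
$\sum_{x=0}^n(\gamma'')^x(\gamma')^{n-x}z_{s_1}[1,x]/z_{s_1}[1,n]$ for $U_3$.
By \eqref{eq:cramer},
\begin{equation}\label{eq:rep}
\sum_{n\ge0}\E\Phi(\sT_n)\quad\text{equals}\quad
\gamma'U_1,\quad\eta U_2,\quad\eta U_3\quad\text{respectively.}
\end{equation}

Let $\sR$ and $\sM$ be block diagonal, equal to $e_{21}$ and $\eps e_{12}$ on
each $2\times2$ block, and zero on a $1\times1$ block. Then $\sR^2=\sM^2=0$.
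Since $B=e^{e_{21}}\mathrm{diag}(1,1-\eps)e^{\eps e_{12}}$, we have
\[
\sB=e^{\sR}e^{\sS}e^{\sM},
\]
where $\sS$ is block upper triangular, its diagonal blocks are diagonal, and
$\|\sS\|=O(\eta)$. Split it as $\sS_{-1}+\sS_0+\sS_1$ so that
\begin{equation}\label{eq:comm}
\sD(v)\sS_j=e^{jv}\sS_j\sD(v),\quad
\sD(v)\sR=e^v\sR\sD(v),\quad\sD(v)\sM=e^{-v}\sM\sD(v).
\end{equation}

\paragraph{Words.}
A \emph{word} is a finite formal string of two kinds of letters. The ordinary
letters are $\sD(v)$ with $v\in\R$, and $e^{t\sR},e^{t\sS},e^{t\sM}$ with
$t\ge0$. The \emph{derivative letters} are $\sR$, $\sM$ and the $\sS_j$; the
latter are said to be of type $\sS$. A word does not depend on $\bs$, although
its matrices do. To evaluate a holomorphic function of a matrix at a word,
replace each derivative letter $\sX$ by $e^{\tau\sX}$, with its own variable
$\tau$, and differentiate once in each $\tau$ at $0$. Commutation identities such
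as \eqref{eq:comm} remain valid in this sense, a commutator being read as a
difference of two strings.

The \emph{order} of a word is its number of derivative letters. The
\emph{height} $V$ of a position is the sum of the parameters $v$ on its left.
The word has \emph{size} at most $H$ if all heights lie in $[-H,H]$ and
$\sum t\le e^H$. Its \emph{mass} and \emph{resistance} are
\[
\sm=\sum_{\text{letters }e^{t\sM}}te^{-V},\qquad
\sr=\sum_{\text{letters }e^{t\sR}}te^{V}.
\]
For a word $w$ of size at most $H$, let $\Lambda_\sM(w)$ be the following
product over its derivative letters. A letter $\sM$ at height $V$ contributes
$e^{-V}/(e^{-H}+\sm)$, and any other contributes $\eta^{1/4}$. Define
$\Lambda_\sR(w)$ likewise, with $e^V/(e^{-H}+\sr)$ for a letter $\sR$ and
$\eta^{1/4}$ for any other.

With $\sT'_j$ an independent copy of $\sT_j$, set
\begin{gather*}
\Psi_0(w)=\sum_{i,j\ge0}\E\Phi(\sT_iw\sT_j'),\\
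\Psi_1(w)=\sum_{j\ge0}\E\Phi(w\sT_j),\qquad
\Psi_2(w)=\sum_{i\ge0}\E\Phi(\sT_iw).
\end{gather*}
The next lemma expresses that a short stretch of environment may act as a well
or as a barrier, but not as both.

\begin{lemm}\label{lemm:reg}
Let $\eta$ be small and $1\le H\le\frac1{10}\log(1/\eta)$. If $w$ has size at
most $H$ and order $k$, then for $i=0,1,2$,
\[
|\Psi_i(w)|\le C_k\eta^{-C}\big(\Lambda_\sM(w)+\Lambda_\sR(w)\big).
\]
\end{lemm}

\begin{proof}
Let $\sP,\sQ$ be products of the form $\sT_n$, one of which may be replaced by
the identity, with $l$ factors $\sB$ in total. In each $2\times2$ diagonal block,
the second row of $\sP$ is proportional to some $(1,W_-)$ and the first column of
$\sQ$ to some $(W_+,1)^\intercal$. For the identity, $W_\pm=\infty$.

A finite $W_\pm$ is obtained from $1$ by composing maps
$W\mapsto(\eps+\rho W)/(1+\rho W)$ with $\rho>0$. When $\Im\eps>0$, these maps
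preserve the sector $0\le\arg W\le\arg\eps$. Thus $W(\eps)$ is a rational Pick
function, positive on $(0,\infty)$, with $W(1)=1$. Its partial fraction expansion
has the form
\[
W(\eps)=a+b\eps+\sum_ic_i\frac{\eps}{\eps+t_i},\qquad a,b,c_i\ge0,\quad t_i>0 .
\]
For $\Re\eps>0$ all terms lie in the quadrant of $\eps$, so
$|W(\eps)|\asymp W(|\eps|)$. Also $W(t)$ is nondecreasing and $W(t)/t$ is
nonincreasing. In particular $c|\eps|\le|W(\eps)|\le C$. The same holds for the
iteration started from $\eps$. Hence all entries of $BD(u_x)\cdots D(u_y)B$ are
$O(|z_s[x,y]|)$.

We distinguish two cases, which depend only on the environment in $\sP$.
\begin{itemize}
\item[(M)] $W_-(2\eta)\le\sqrt\eta$. Then $|W_-|\le C\sqrt\eta$ in every
$2\times2$ block.
\item[(R)] $W_-(2\eta)>\sqrt\eta$. Then $|\eps/W_-|\le C\sqrt\eta$ in every
$2\times2$ block.
\end{itemize}
Replace each derivative letter $\sX$ by $e^{\tau\sX}$. Let $\tau$ be complex,
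with modulus at most $c_0/k$ divided by the contribution of this letter to
$\Lambda_\sM$ in case (M), or to $\Lambda_\sR$ in case (R). Here $c_0$ is a small
absolute constant.

Multiply a row vector by the successive letters of $w$, and write it as
$(z,e^Vy)$ at height $V$. A letter $e^{t\sR}$ adds $te^Vy$ to $z$. A letter
$e^{t\sM}$ adds $te^{-V}\eps z$ to $y$. The letters of type $\sS$ together
contribute factors $1+O(\eta^{3/4})$.

In case (M), start from $(1,W_-)$. By induction along the word,
$|y|\le C\sqrt\eta$ and
$z=1+O\big(\sqrt\eta(e^{2H}+e^H\eta^{-1/4})\big)=1+o(1)$. At the end,
\[
y=W_-+\eps\sm+O(c_0)\big(|W_-|+|\eps|\sm\big).
\]
The numbers $W_+$, $W_-$ and $\eps\sm$ lie in one quadrant. Therefore
$|zW_++e^Vy|\ge c|W_+|$. If $W_+=\infty$, the relevant quantity is $z$ itself.

In case (R), start from $(1/W_-,1)$. By induction, $|\eps z|\le C\sqrt\eta$ and
$y=1+o(1)$. At the end,
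\[
z=1/W_-+\sr+O(c_0)\big(|1/W_-|+\sr+e^{-H}\big).
\]
The numbers $1/W_-$, $\sr$ and $e^V/W_+$ lie in one quadrant. Their moduli sum to
at least $ce^{-H}$, because one of $W_\pm$ is finite. Therefore
$|z+e^Vy/W_+|\ge ce^{-H}$.

Apart from powers of $\gamma'$ and $\gamma''$, the denominator of
$\Phi(\sP w\sQ)$ is thus at least $\eta^C$ times the product of the values
$|z_s|$ of $\sP$ and $\sQ$ in the blocks involved. Next,
$\|w\|\le\eta^{-C}$. To see this, move all letters $\sD$ to the right and
conjugate by $\sD(\frac12\log\eta)$. The generators then have norm
$O(\sqrt\eta)$, and the moduli of their parameters sum to at most $\eta^{-1/2}$.

The numerator $(\sP w\sQ)_{23}$ is a sum of $l+1$ terms, according to the
position of the off-diagonal block. By \eqref{eq:zbounds}, each is at most
$\eta^{-C}$ times the same product of values $|z_s|$, again apart from powers of
$\gamma'$ and $\gamma''$. Each factor $\sB$ contributes at most one of
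$1/\gamma',1/\gamma''$ to the numerator, and both to the denominator. Hence
\begin{equation}\label{eq:Phibound}
|\Phi(\sP w\sQ)|\le\eta^{-C}(l+1)(1-1/\Delta)^l
\end{equation}
on the whole polydisc of the variables $\tau$. For $\Phi=1/\sT_{21}$, this bound
follows from $|z_s|\ge1$. Cauchy's estimates and summation over the lengths of
$\sP$ and $\sQ$ complete the proof.
\end{proof}

\paragraph{Convolution equations.}
For an integer $J\ge1$ define
\[
\LL_jf(v)=f(v)-\E\big[e^{ju}f(v+u)\big],\qquad
\LL^{(J)}=\Big(\prod_{|j|\le J}\LL_j\Big)^J .
\]

\begin{lemm}\label{lemm:conv}
Fix $J$ and $A$. Let $h$ be large, let $I$ be an interval of length at most $5h$
and let $I^+$ be its $h$-neighbourhood. There are linear operators $\mathcal G$
and $\mathcal P$ such that every bounded Borel function $f$ on $I^+$ satisfies
\[
f=\mathcal G\LL^{(J)}f+\mathcal Pf+O(e^{-Ah}\|f\|_\infty)\quad\text{on }I .
\]
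Here $\LL^{(J)}f$ is taken on $I^+$ with a bounded piece removed at each end.
Both operators have norm $O(e^{Ch})$ for the supremum norms, and the rank of
$\mathcal P$ is bounded independently of $h$.
\end{lemm}

\begin{proof}
The symbol $\ell(z)=\prod_{|j|\le J}(1-\E e^{(z+j)u})^J$ is entire. Since $u$ has
a Lipschitz density, $\ell(z)=1+O(1/|z|)$ in vertical strips. Choose lines
$\Re z=b_-,b_0,b_+$ free of zeros, with $b_-\le-A$, $|b_0|\le1$ and $b_+\ge A$.
On each line, $1/\ell-1$ is the Laplace transform of a function
$k_b\in L^2(e^{-2bv}dv)$, and $\mathcal I_b:f\mapsto f+k_b*f$ inverts
$\LL^{(J)}$ on this space. By the residue theorem, $k_{b_0}-k_{b_\pm}$ belongs to
a translation invariant space of exponential polynomials. Its dimension is at
most the number of zeros between the lines, counted with multiplicity.

Extend $f$ by zero. Then $\LL^{(J)}f=f_0+f_-+f_+$, where $f_0$ is the interior
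part used in the statement. The functions $f_-,f_+$ are $O(\|f\|_\infty)$ and are
supported at bounded distance from the left and right ends of $I^+$. We have
\[
f=\mathcal I_{b_0}f_0+\sum_\pm(\mathcal I_{b_0}-\mathcal I_{b_\pm})f_\pm
+\sum_\pm\mathcal I_{b_\pm}f_\pm .
\]
The first two terms define $\mathcal G$ and $\mathcal P$. The Cauchy--Schwarz
inequality bounds the last term on $I$ and the norm of $\mathcal G$. The bound
for $\mathcal P$ follows by subtraction.

The same lines work for all nearby densities, with the same number of zeros by
Rouch\'e's theorem. Our set of densities is compact, so the estimates are
uniform.
\end{proof}

\paragraph{Finite rank.}
Say that a function of $\bs$ and of other variables has \emph{bounded rank} if it
is of the form $\sum_{i\le r}c_i(\bs)f_i$. Here the $f_i$ are bounded Borel
functions of the other variables, which may depend on $\eta$ and $\nu$, and $r$
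stays bounded as $\eta\to0$. This property is preserved by linear operations on
the other variables that do not depend on $\bs$.

Call a function $\Psi$ of $\bs$ and $w$ \emph{thin} if there is $\delta>0$ such
that the following holds for all $A$ and $k$. On the words of size at most
$\delta\log(1/\eta)$ and order at most $k$, $\Psi$ is uniformly within
$O(\eta^A)$ of a function of bounded rank.

\begin{lemm}\label{lemm:thin}
The functions $\Psi_1$, $\Psi_2$ and $\Psi_0$ are thin.
\end{lemm}

\begin{proof}
We first check that $\Phi(w\sB)$ and $\Phi(\sB w)$ are thin. Let $w$ have size at
most $H=\delta\log(1/\eta)$, and let the variables $\tau$ be at most
$c_ke^{-2H}$ in modulus. Regard the entries of $\sM$ and $\sS$ that are not
structurally zero as free variables of modulus at most $\sqrt\eta$. When they
vanish, the factors in the denominator have modulus at least $e^{-H}/2$, because
the resistance is at least $e^{-H}$. Changing these variables alters the matrix
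by $O(\sqrt\eta e^{CH})$. For small $\delta$, the function is thus holomorphic in
them and bounded by $\eta^{-C}$. Their true values are $O(\eta)$. A Taylor
expansion of high order in these variables, with Cauchy's estimates in $\tau$,
proves thinness.

The definitions give the \emph{mean value identities}
\begin{equation}\label{eq:harm}
\begin{split}
\Psi_1(w)&=\E\Psi_1(w\sB\sD(u))+\Phi(w\sB),\\
\Psi_2(w)&=\E\Psi_2(\sD(u)\sB w)+\Phi(\sB w),\\
\Psi_0(w)&=\E\Psi_0(\sD(u)\sB w)+\Psi_1(\sB w)
=\E\Psi_0(w\sB\sD(u))+\Psi_2(w\sB).
\end{split}
\end{equation}
We call the last term of each identity its \emph{defect}. We also have the
homogeneity relations $\Psi_2(w\sD(v))=\Psi_2(w)$ and
$\Psi_1(\sD(v)w)=e^{jv}\Psi_1(w)$, where $j\in\{0,-1\}$ depends only on $\Phi$.

We treat $\Psi=\Psi_1,\Psi_2,\Psi_0$ in this order. On each side, $\Psi$ is then
either homogeneous or satisfies a mean value identity with a thin defect. The
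second alternative holds on at least one side.

Put $H=\delta\log(1/\eta)$ and $H'=KH$. We choose a large absolute constant $K$,
then a small $\delta$, and finally an arbitrarily large integer $J$. All words
below have size $O(H')$ and order at most $CJ$, so the defects have bounded rank
on them up to any power of $\eta$. Call a quantity \emph{negligible} if it is
$O(\eta^{-C}e^{-JH'/4})$. On these words, $\Lambda_\sM$ and $\Lambda_\sR$ are at
most $e^{CJH'}$. Moreover,
\begin{equation}\label{eq:tiny}
\Lambda_\sR\le\eta^{J/4}e^{CJH'}
\quad\text{if at least $J$ derivative letters differ from $\sR$,}
\end{equation}
and likewise for $\sM$. Since $K\delta$ is small, this bound remains negligible
after multiplication by $e^{CJH'}$.

\medskip\noindent\emph{Step 1: a convolution equation.}
Suppose that $\Psi$ satisfies a mean value identity on the left. Fix a word $w$
and an integer $J_1$, and put $f(v)=\Psi(\sD(v)w)$. We claim that
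$\LL^{(J_1)}f(v)$ is an integral of defects and of values
\begin{equation}\label{eq:rem}
\Psi(w'\sD(v')w),\qquad v'=v+O(1),\quad
w'\text{ of size $O(1)$ and order }J_1,
\end{equation}
against a measure of bounded variation that does not depend on $\bs$.

For a string $\sY$ of $|\sY|<J_1$ derivative letters, put
$f_\sY(v)=\Psi(\sY\sD(v)w)$. By \eqref{eq:comm},
$\sD(u)\sY=e^{j(\sY)u}\sY\sD(u)$ with $|j(\sY)|<J_1$. Apply the mean value
identity to $f_\sY$. Replace $\sB$ by
$e^{\vartheta\sR}e^{\vartheta\sS}e^{\vartheta\sM}$, and use Taylor's formula of
order $J_1-|\sY|$ between $\vartheta=0$ and $\vartheta=1$. Up to a defect and an
integral of terms \eqref{eq:rem}, we get
\[
\LL_{j(\sY)}f_\sY(v)=\sum_{1\le|\sY'|<J_1-|\sY|}c_{\sY'}\,
\E\big[e^{j(\sY'\sY)u}f_{\sY'\sY}(v+u)\big],
\]
with numerical coefficients $c_{\sY'}$. All the operators here are convolutions,
so they commute. By downward induction on $|\sY|$, the function
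$(\prod_{|j|\le J_1}\LL_j)^{J_1-|\sY|}f_\sY$ has the required form. The empty
string gives the claim. The same argument works on the right.

\medskip\noindent\emph{Step 2: wells and barriers.}
Consider the words $w$ of size at most $3H$ and order at most $7J$ that contain
at least $J$ derivative letters $\sM$. We claim that, on these words, $\Psi$ has
bounded rank up to a negligible error.

We extend $w$ on both sides, measuring heights and mass from its original left
end. The ratios $e^{-V}/\sm$ do not depend on this choice of origin. On a
homogeneous side, add one letter $\sD$ that brings the end to height $H'$. This
costs a factor at most $\eta^{-1}$. On any other side, iterate \eqref{eq:harm}
until the height of the end leaves $(-H'/2,H')$, or until $\lceil H'^2\rceil$
steps have been made. Then $\Psi(w)$ is the expected value of $\Psi$ at the
extended word, plus an expected sum of defects, up to the factor just mentioned.

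Since $\E u\le-a_0$, the limit on the number of steps is reached with probability
at most $e^{-cH'^2}$, and this event contributes a negligible amount. If an end
leaves the interval downwards, then $\sm\ge ce^{H'/2}$. In this case
$\Lambda_\sM=O(e^{J(3H-H'/2)})$, and $\Lambda_\sR$ is bounded by
\eqref{eq:tiny}. This contribution is also negligible. In the remaining case,
both ends have height $H'+O(1)$, and $e^{-3H}\le\sm\le e^{3H'/4}$.

In such a word, multiply the parameters of all letters $e^{t\sR}$ and $e^{t\sS}$
by $\vartheta\in[0,1]$, and use Taylor's formula of order $J$ at $\vartheta=0$.
The remainder is negligible by the two versions of \eqref{eq:tiny}. The only
ordinary letters left in the other terms are $\sD(v)$ and $e^{t\sM}$. We reorder
these terms using \eqref{eq:comm} and
\[
e^{t\sM}\sX=\Big(\sX+t[\sM,\sX]+\frac{t^2}2[\sM,[\sM,\sX]]\Big)e^{t\sM},
\]
which holds because $\sM^2=0$. We obtain a linear combination of the values
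\[
f_\sY(\alpha,\beta)=\Psi\big(\sD(-\alpha)\,\sY\,e^{\sM}\,\sD(\beta)\big).
\]
Here $\sY$ is a string of at most $CJ$ derivative letters, at least $J$ of which
are $\sM$. The numbers $\alpha,\beta\in[3H'/4,2H']$ are the heights of the two
ends plus $\log\sm$. The coefficients do not depend on $\bs$, and their total
modulus is $O(e^{C_1JH'})$ with $C_1$ absolute. There are boundedly many strings
$\sY$. It therefore suffices to approximate each $f_\sY$ by a function of bounded
rank, within $O(\eta^{-C}e^{-(C_1+1)JH'})$.

Let $\alpha,\beta$ range over $[H'/2,9H'/4]$, and apply Step~1 in the variable
$-\alpha$ with $J_1=\lceil2(C_1+1)J\rceil$. Measured from its left end, each word
in \eqref{eq:rem} has mass at least $ce^\alpha$. Each derivative letter of $w'$
thus contributes $O(e^{-H'/2})$ to $\Lambda_\sM$, and each letter of $\sY$
contributes $O(1)$. The product $\Lambda_\sR$ is bounded by \eqref{eq:tiny}.
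Hence $\LL^{(J_1)}f_\sY$ has bounded rank up to
$O(\eta^{-C}e^{-(C_1+1)JH'})$. The same holds in the variable $\beta$.

Now apply Lemma~\ref{lemm:conv}, with $h=H'/4$, in each variable. With subscripts
indicating the variable, this gives on $[3H'/4,2H']^2$
\[
f_\sY=\mathcal G_\alpha\LL^{(J_1)}_\alpha f_\sY
+\mathcal P_\alpha\mathcal G_\beta\LL^{(J_1)}_\beta f_\sY
+\mathcal P_\alpha\mathcal P_\beta f_\sY ,
\]
up to an arbitrarily high power of $\eta$. The last term lies in a space of
bounded dimension that does not depend on $\bs$. The operators have norm at most
$\eta^{-C}$, so the first two terms have bounded rank within the required error.
If one side is homogeneous, $f_\sY$ is a fixed exponential in that variable, and
one application of the lemma is enough. This proves the claim.

Exchanging $\sM$ with $\sR$ and reversing the sign of the heights proves the same
claim for words with at least $J$ derivative letters $\sR$. For words with at
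least $J$ derivative letters of type $\sS$, $\Psi$ is negligible by
\eqref{eq:tiny}. The claim therefore holds for \emph{all} words of size at most
$3H$ and order between $3J$ and $7J$.

\medskip\noindent\emph{Step 3: general words.}
Let $w$ have size at most $H$ and order at most $k\le J$. Multiply all its
parameters $t$ by $\vartheta$, and use Taylor's formula of order $3J$. Step~2
applies to the remainder. By \eqref{eq:comm}, the other terms are multiples of
$f(v)=\Psi(\sD(v)\sY)$, where $|v|\le H$ and $\sY$ is a string of at most $4J$
derivative letters. The coefficients have total modulus $O(e^{CJH})$.

If $\Psi$ is homogeneous on the left, $f$ has rank one. Otherwise apply Step~1
with $J_1=3J$ on $[-2H,2H]$. Step~2 applies to all the words \eqref{eq:rem}. By
Lemma~\ref{lemm:conv} with $h=H$, the function $f$ has bounded rank on $[-H,H]$
up to a negligible error.

Altogether, $\Psi$ has bounded rank up to $O(\eta^{-C}e^{CJH-JH'/4})$. Since $K$
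is large, this is $O(\eta^{\delta J-C})$. As $J$ is arbitrary, $\Psi$ is thin.
\end{proof}

\paragraph{Conclusion.}
The quantity $\E\Phi(\sT_n)$ is multilinear in the densities of $u_1,\dots,u_n$.
Its first two differentials in $\theta$ are therefore at most
$n^2\sup|\Phi(\sT_n)|$. By \eqref{eq:Phibound}, the series \eqref{eq:rep} may be
differentiated twice, and the differentials are bounded by $\Delta^C$. Splitting
$\sT_n$ at the differentiated site gives
\[
\partial_{\theta_i}\sum_{n\ge0}\E\Phi(\sT_n)=\int\Psi_0(\sD(v))\,g_i(v)\,dv .
\]
By Lemma~\ref{lemm:thin}, the kernel $\Psi_0(\sD(v))$ has bounded rank up to any
prescribed power of $\eta$. The bound on the rank is uniform over our set of
densities, and $\sum_{i\ge1}\|g_i\|_1\le1/2$. This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:match}}

We use Corollary~1.6 of \cite{Kin}, a version of the Besicovitch--Derrick
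inequality. Suppose that $\UU$ is a continuous map from $[0,1]^d$ to a metric
space, and that its image is covered by open sets $O_j$. Then
\begin{equation}\label{eq:kin}
\prod_{i=1}^d\mathrm{dist}\big(\UU(\{\theta_i=0\}),\UU(\{\theta_i=1\})\big)
\le\sum_j(\mathrm{diam}\,O_j)^d .
\end{equation}

Let $r=\Delta^{-A'}$ and $d=4d_{A'}$. Divide $[0,1]^d$ into cubes of side of
order $\Delta^{-C}\sqrt r$. By Proposition~\ref{prop:rank}, on each cube $\UU$ is
within $O(r)$ of an affine map of rank at most $d/4$, whose image has bounded
diameter. The image of each cube is thus covered by $O(r^{-d/4})$ balls of radius
$O(r)$. The whole image is covered by $O(\Delta^{Cd}r^{-3d/4})$ such balls. By
\eqref{eq:kin}, the images of some pair of opposite faces are at distance
$O(\Delta^Cr^{1/4})$. It suffices to take $A'=4(A+C+1)$. \qed

\subsection{Proof of Theorem~\ref{theo:lower}}

Take $A=\kappa+10$, and choose the family and $\theta,\theta'$ as in
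Proposition~\ref{prop:match}. The map $\theta\mapsto\nu_\theta$ is continuous and
injective, so the images of opposite faces are at distance at least some
$\delta_0>0$. Since $\neff$ is bounded, $N\le\Delta^\kappa$ for large $\Delta$.

Put $m=\lceil\Delta^{1/5}\rceil$. Let $\mathcal E$ be the event that
$(k\Delta,(k+1)\Delta]$ contains at least $2m+1$ regeneration times for each
$0\le k<N$, and at least $m+1$ for $k=N$.

\paragraph{Probability of $\mathcal E$.}
By Proposition~\ref{prop:tails}, there is $n\le C\neff\Delta^\kappa$ such that,
with probability $1-o(1)$, the $n$th block ends after time $(N+1)\Delta$ and
$\tau_1\le\Delta/4$. With probability at least
$(1-C\Delta^{-\kappa})^n\ge e^{-C\neff}$, none of the first $n$ blocks lasts more
than $\Delta/4$. The probability that two of them, with indices at most $2m$
apart, both last more than $\Delta/(8m+4)$ is at most
\[
Cnm(m/\Delta)^{2\kappa}\le C\neff\,m^{1+2\kappa}\Delta^{-\kappa}=o(1),
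\]
because $\kappa\ge1$. Outside these exceptional events, any $2m+1$ consecutive
pieces among the initial piece and the first $n$ blocks last at most $3\Delta/4$
in total. This implies $\mathcal E$. Hence
\begin{equation}\label{eq:good}
\PP^{\nu_\theta}(\mathcal E)\ge e^{-C\neff}-o(1).
\end{equation}

\paragraph{Factorization on $\mathcal E$.}
Let $k\Delta+t_k$ be the $(m+1)$th regeneration time strictly after $k\Delta$.
Put $y_k=X_{k\Delta+t_k}-X_{k\Delta}$ and $x_k=X_{k\Delta}-X_{(k-1)\Delta}$. By
the independence of the blocks, the joint law of these variables, restricted to
$\mathcal E$, has weights
\begin{equation}\label{eq:fact}
p_0(y_0,t_0)\prod_{k=1}^Np(x_k-y_{k-1},\,\Delta-t_{k-1},\,y_k,\,t_k),
\qquad t_0,\dots,t_N\le\Delta .
\end{equation}
Here $p_0$ is the law of $(X_{\tau_{m+1}},\tau_{m+1})$. The number
$p(x,t,y,t')$ is the probability of the following event for a concatenation of
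independent blocks. At time $t$, at least $m$ blocks are complete and the
position is $x$. The $(m+1)$th block end after $t$ occurs at time $t+t'$ and
position $x+y$.

Let $F_i=\EE[\zeta_i^\chi s_i^\sigma]$ for $i=1,2$. Given the path up to $T_n$,
the time $T_n$ is a regeneration time with probability $\pi(0)$. The paths in
$U_1$ and $U_2$ are therefore weighted as finite concatenations of independent
blocks. In particular $U_1=1/(1-F_1)$. Similarly, $(1-F_1)(1-F_2)U_2$ is the
generating function of one block with a marked time. It follows that the
generating functions of $p$ and $p_0$ are
\begin{equation}\label{eq:gf}
\widehat p=F_1^mF_2^m(1-F_2)U_2,\qquad
\widehat p_0=\pi(0)F_1^m(1-F_1)(c_\infty-1),
\end{equation}
where $c_\infty=\sum_{n\ge0}\zeta_1^n\EE[s_1^{T_n}]$.

\paragraph{Comparison of the two laws.}
Let all the variables have modulus $1-1/\Delta$. Then $|c_\infty|\le\Delta$,
$|U_3|\le\Delta^2$ and $|U_2|\le\Delta^3$. The pair $(\chi,\sigma)$ takes each of
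the values $(1,1)$, $(2,4)$ and $(2,6)$ with probability at least $c$. Hence
\[
|F_i|\le1-c\big(|1-s_i^2|^2+|1-\zeta_is_i^3|^2\big)+O(1/\Delta).
\]
Since $m\eta^2\ge\Delta^{1/55}$, the power $F_i^m$ is smaller than any power of
$1/\Delta$, unless $(\zeta_i,s_i)$ is within $\eta$ of $(1,1)$ or of $(-1,-1)$.
Displacements and durations have the same parity, so \eqref{eq:gf} is unchanged
when $(\zeta_i,s_i)$ is replaced by its opposite. It is thus enough to compare
the generating functions on $\Xi$. There, Proposition~\ref{prop:match} gives
$|F_i^\theta-F_i^{\theta'}|\le4\Delta^{-A}$, and so
$|\widehat p^{\,\theta}-\widehat p^{\,\theta'}|\le C\Delta^{4-A}$. By Cauchy's
formula,
\begin{equation}\label{eq:pdiff}
|p^\theta-p^{\theta'}|\le C\Delta^{4-A}\quad\text{on }\{0,\dots,\Delta\}^4 .
\end{equation}

For the initial factor, write $U_3=\sum_xc_x\zeta_2^x$. By
Proposition~\ref{prop:tails}, $|c_x-c_\infty|\le C\Delta e^{-cx}$. The coefficient
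of $\zeta_2^{2m}$ in $((1+\zeta_2)/2)^mU_3$ is an average of $c_m,\dots,c_{2m}$.
The factor $((1+\zeta_2)/2)^m$ is smaller than any power of $1/\Delta$ unless
$|\zeta_2-1|\le\eta$. Cauchy's formula in $\zeta_2$ therefore gives
$|c_\infty^\theta-c_\infty^{\theta'}|\le C\Delta^{-A}$ on $\Xi$. Arguing as for
$p$, we find that the two versions of $p_0/\pi(0)$, restricted to $t_0\le\Delta$,
are at $\ell^1$ distance $o(1)$. By Proposition~\ref{prop:tails}, the two
restricted laws $p_0$ have mass $1-o(1)$. So the two values of $1/\pi(0)$ differ
by $o(1)$, and $\|p_0^\theta-p_0^{\theta'}\|_1=o(1)$.

Each factor $p$ in \eqref{eq:fact} is a substochastic kernel with at most
$(\Delta+1)^3$ possible outcomes from each state. Replace the factors one at a
time and use \eqref{eq:pdiff}. The two measures \eqref{eq:fact} are then at
$\ell^1$ distance at most $o(1)+CN\Delta^{7-A}=o(1)$. Their marginals in
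$(x_1,\dots,x_N)$ are dominated by the respective laws of the observed
increments. By \eqref{eq:good}, the minimum of these two laws has total mass at
least $e^{-C\neff}-o(1)$. This proves Theorem~\ref{theo:lower}, and with it
Theorem~\ref{theo:main}. \qed

\end{document}
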